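\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amssymb,amsmath}

\title[An asymptotically sharp form of Delsarte's inequality]{\bf An asymptotically sharp form of Delsarte's inequality over a fixed prime power alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\begin{abstract}
Delsarte proved that the minimum distance $d$ and the external distance $s'$ of a code satisfy $d\le 2s'+1$, with equality for perfect codes. We show that over an alphabet of prime power size every code, linear or not, satisfies $d\le s'+O(\log (2s'))$, unless it consists of two complementary binary words. The implied constant depends only on the prime, and the coefficient $1$ of $s'$ is best possible. Dually, an additive code with $s$ nonzero weights over a fixed abelian group has strength at most $s+O(\log(2s))$, unless it is the binary even weight code. For arbitrary codes of length $n$ over arbitrary alphabets we obtain both inequalities with the error term $O(\log n)$, with the same exceptions up to translation. Consequently, a polynomial of degree $m$ with positive Krawtchouk coefficients whose linear programming bound is attained by a non-exceptional additive code over a fixed group has $m-O(\log(2m))$ distinct integral zeros.
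\end{abstract}

\maketitle

\section{Introduction}

Denote by $H(n,q)$ the set of words of length $n$ over an alphabet of size $q\ge2$, equipped with the Hamming distance $d(u,v)$. By a code we mean a proper subset $C\subset H(n,q)$ with at least two words. It is called additive if the alphabet is an abelian group $G$ and $C$ is a subgroup of $G^n$.

Delsarte \cite{Del1,Del2} attached four parameters to a code. These are the minimum distance $d$, the number $s$ of distances between distinct codewords, the strength $t$ of $C$ as an orthogonal array, and the external distance $s'$. The last one counts the nonzero terms of positive index in the MacWilliams transform of the distance distribution. For an additive code, $s'$ and $d-1$ are the parameters $s$ and $t$ of the dual code. Delsarte's inequalities state that
\begin{equation}\label{del}
d\le 2s'+1,\qquad t\le 2s.
\end{equation}
Equality characterizes the perfect codes and the tight designs of even strength, respectively.

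The relation between $t$ and $s$ governs which linear programming bounds can be attained. If such a bound comes from a polynomial of degree $m$ with positive Krawtchouk coefficients, then an attaining code has $t\ge m$ and its distances are zeros of the polynomial. Almost all zeros of Levenshtein's polynomials \cite{Lev} are double, which leads to $t\ge 2s-2$. Boyvalenkov, Danev and Stoyanova \cite{BDS} improved Levenshtein's bounds by splitting each double zero into two neighbouring integers, and they listed parameters of codes that could attain the result. Their polynomials ask only for $t\ge s$. This raises the question of how much of the range between $s$ and $2s$ is occupied by codes.

The earlier results known to us concern the upper end of this range. The parameters of perfect codes over prime power alphabets were determined by Tiet\"av\"ainen \cite{Tie} and Zinoviev--Leontiev \cite{ZL}. Van Tilborg \cite{vT} treated the uniformly packed codes, for which $d\ge 2s'-1$. Perfect codes and tight designs over other alphabets were studied in \cite{Best,Hong,GSV}, and codes with $t\ge 2s-2$ in \cite{CG,GS}. The bounds of Mallows--Sloane \cite{MS}, Ward \cite{Ward} and Duursma \cite{Duu} reach further down, but they assume that the weights have a common divisor, and they involve the range of the weights instead of their number.

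We prove that, over a fixed prime power alphabet, the factor $2$ in the first inequality of \eqref{del} can be removed. If $q$ is a power of the prime $p$, then every code other than a pair of complementary binary words satisfies
\begin{equation}\label{main-ineq}
d\le s'+4p\log_2(2s')+c,
\end{equation}
where $c$ is an absolute constant (Theorem \ref{main}). No linearity is assumed and the length does not appear. For every $q$ there are codes with $d\ge s'-1$ and arbitrarily large $d$, so the main term is best possible.

It follows that $t\le s+4p\log_2(2s)+c$ for all additive codes other than the binary even weight code, where now $q$ is arbitrary and $p$ is its largest prime divisor. In full generality we prove $d\le s'+1+6\log_2n$ and $t\le s+6\log_2 n$, with the same exceptions up to translation. This gives the optimal main term whenever $\log n$ is small compared with $s'$ or $s$. We do not remove the dependence on $n$ from the bound on $t$ for general codes, nor from the bound on $d$ when $q$ is not a prime power.

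The proof of \eqref{main-ineq} has two main steps. First, a code with $d>s'\ge100$ and large $n/s'$ has all its dual distances divisible by a high power of $p$. Second, such divisibility allows $d$ to exceed $s'$ only by a logarithm. Some ingredients are classical. The divisibility of the product of the dual distances, used at the end of Section 5, is familiar from the theory of perfect codes and from \cite{CG,Ward}. The remark that a function with small denominators and small norm has small support is standard in the analysis of Boolean functions. Differential operators were applied to divisible weight enumerators by Duursma \cite{Duu}, and in Section 4 we invert such operators $p$-adically.

Section 2 translates the problem into one about quadrature formulas with integral nodes. The bounds involving $\log n$ are obtained in Section 3. Section 4 deals with quadratures whose nodes are divisible, and Section 5 proves the divisibility theorem. In Section 6 we combine these results and return to linear programming bounds.

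\section{Preliminaries}

\subsection{Krawtchouk polynomials and the binomial distribution}

Write $(x)_k=x(x-1)\cdots(x-k+1)$ and $r_i=(q-1)^i\binom ni$. For a polynomial $g$ put
\[
\Lambda(g)=\Lambda_n(g)=q^{-n}\sum_{x=0}^n r_x\,g(x).
\]
We will use the elementary identities
\begin{equation}\label{shift}
\begin{split}
\Lambda_n\big((x)_k\,g(x-k)\big)&=(n)_k(1-1/q)^k\,\Lambda_{n-k}(g),\\
\Lambda_n\big((n-x)_k\,g(x)\big)&=(n)_k\,q^{-k}\,\Lambda_{n-k}(g).
\end{split}
\end{equation}
The Krawtchouk polynomials $K_i(x)=\sum_j(-1)^j(q-1)^{i-j}\binom xj\binom{n-x}{i-j}$, $0\le i\le n$, satisfy $\Lambda(K_iK_j)=r_i\delta_{ij}$. We have $K_1(x)=(q-1)n-qx$ and
\begin{equation}\label{rec}
K_1K_i=(i+1)K_{i+1}+i(q-2)K_i+(q-1)(n-i+1)K_{i-1}.
\end{equation}

Let $v_p$ be the $p$-adic valuation and $|a|_p=p^{-v_p(a)}$. Denote by $\sigma_p(k)$ the sum of the digits of $k$ in base $p$. The formulas of Legendre and Kummer give
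\begin{equation}\label{kummer}
v_p(k!)=\frac{k-\sigma_p(k)}{p-1},\qquad
v_p\big((a)_k\big)\le v_p(k!)+\log_p n\quad(0\le k\le a\le n).
\end{equation}

\subsection{The two quadratures of a code}

For a finitely supported function $\mu$ on $\Z$ and a polynomial $g$ we write $\mu(g)=\sum_x\mu(x)g(x)$. Let $s\ge1$ and $t\le n$. An {\em $(s,t)$-quadrature} is a probability measure $\mu$, whose support consists of integers $0=d_0<d_1<\dots<d_s\le n$, called the nodes, such that $\mu(g)=\Lambda(g)$ whenever $\deg g\le t$. The last condition says that $\mu(K_i)=0$ for $1\le i\le t$.

Every code $C$ carries two quadratures; see \cite{Del1,Del2} for the facts in this subsection. The first is
\[
\mu_C(j)=|C|^{-2}\,\big|\{(u,v)\in C^2: d(u,v)=j\}\big|.
\]
The numbers $\mu_C(K_i)$ are nonnegative, and they vanish for $1\le i\le m$ if and only if $C$ has strength at least $m$. Thus $\mu_C$ is an $(s,t)$-quadrature.

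For the second one, give the real functions on $H(n,q)$ the inner product $\langle f,g\rangle=\sum_uf(u)g(u)$. Let $A_i$ be the adjacency matrix of the relation $d(u,v)=i$, and let $E_j$ be the matrix with entries $q^{-n}K_j(d(u,v))$. The $E_j$ are mutually orthogonal projections with sum $I$, and $A_iE_j=K_i(j)E_j$. Put
\[
\mu'_C(j)=|C|^{-1}\|E_j1_C\|_2^2 .
\]
Up to a constant factor, this is the MacWilliams transform of the distance distribution. Its positive nodes are the $s'$ {\em dual distances} of $C$. We have
\[
\mu'_C(0)=|C|/q^n,\qquad \mu'_C(K_i)=\langle 1_C,A_i1_C\rangle/|C|,
\]
so $\mu'_C$ is an $(s',d-1)$-quadrature.

For $q=2$, let $\Lambda^0$ and $\Lambda^1$ be the binomial distribution conditioned on $x$ being even and odd, respectively. Since $K_n(x)=(-1)^x$ on $\{0,\dots,n\}$, both agree with $\Lambda$ in degrees up to $n-1$. If $\mu_C=\Lambda^0$, then $|C|=2^{n-1}$ and all distances are even. Hence $C$ is the even weight code or its complement, and we call it a {\em parity code}. If $\mu'_C=\Lambda^0$, then $|C|=2$ and $\mu'_C(K_n)=1$. Hence $C$ consists of two complementary words, and we call it an {\em antipodal pair}. Both terms are reserved for $q=2$.

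\section{A bound in terms of the length}

In this section the alphabet size is arbitrary. We reduce a polynomial with known mean modulo the polynomial of the nodes and compare valuations.

\begin{theorem}\label{length}
Let $\mu$ be an $(s,t)$-quadrature.

{\rm (a)} If $p$ is a prime, $w=v_p(q)$ and $p^w\ge3$, then $t\le s+\frac2w\log_pn$.

{\rm (b)} If $q=2$ and $\mu\ne\Lambda^0$, then $t\le s+6\log_2n$.
\end{theorem}

\begin{proof}
We may assume that $t>s$. Let $\Phi(x)=\prod_{j=0}^s(x-d_j)$. If $f\in\Z[x]$ has degree at most $t$ and its remainder modulo $\Phi$ is $\sum_{i\le s}c_i(x)_i$, then the $c_i$ are integers. Applying $\mu$ and using \eqref{shift}, we get
\begin{equation}\label{rem}
\Lambda(f)=\sum_{i=0}^sc_i\,(n)_i(1-1/q)^i .
\end{equation}

(a) Take $f=(x)_t$. The left side of \eqref{rem} is $(n)_t(1-1/q)^t\ne0$, and some term on the right has no larger valuation. Hence for some $i\le s$ we have, by \eqref{kummer},
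\[
(t-i)w\le v_p\big((n-i)_{t-i}\big)\le\frac{t-i}{p-1}+\log_pn .
\]
The claim follows because $p^w\ge3$ implies $1/(p-1)\le w/2$.

(b) Put $m=\lfloor3\log_2n\rfloor\ge3$ and suppose that $t\ge s+1+2m$. Write $\Phi=\Phi_0\Phi_1$, where $\Phi_0$ collects the $a_0$ even nodes and $\Phi_1$ the $a_1$ odd nodes. Take
\[
f(x)=(x)_j\prod_{i=0}^{k-1}(x-j-2i),
\]
where
\[
(j,k)=\begin{cases}(2a_1+2m,\ a_0-a_1),& a_0\ge a_1,\\
(2a_0+2m-1,\ a_1-a_0+1),& a_0<a_1.\end{cases}
\]
Then $f$ has $a_0+m$ even and $a_1+m$ odd zeros, and $\deg f=s+1+2m\le t$.

A product of $a_0+m$ monic linear factors with even zeros lies in $2^{a_0+m}\Z[x/2]$. So does its remainder modulo $\Phi_0$, which has degree less than $a_0$ and therefore lies in $2^{m+1}\Z[x]$. Thus $f$ is divisible by $2^{m+1}$ modulo $\Phi_0$. The same holds modulo $\Phi_1$, by the same argument with $x-1$ in place of $x$. The resultant of $\Phi_0$ and $\Phi_1$ is odd, so the Chinese remainder theorem over the $2$-adic integers shows that $2^{m+1}$ divides all $c_i$. For $i\le s$ we have $v_2((n)_i2^{-i})\ge-\sigma_2(i)\ge-\log_2n$. Now \eqref{rem} gives
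\begin{equation}\label{large}
v_2(\Lambda(f))\ge m+1-\log_2n>2\log_2n .
\end{equation}

Suppose first that $n\ge j+2k$. The number $\Lambda_N\big(\binom{x/2}{k}\big)$ is the coefficient of $y^k$ in $\big((1+\sqrt{1+y})/2\big)^N$. For $k\ge1$ it equals $4^{-k}\frac Nk\binom{N-k-1}{k-1}$ by Lagrange inversion. With \eqref{shift} this yields
\[
\Lambda(f)=2^{-j-k}\,(n)_{j+1}\,(n-j-k-1)_{k-1}\qquad(k\ge1),
\]
while $\Lambda(f)=2^{-j}(n)_j$ for $k=0$. In both cases \eqref{kummer} gives $v_2(\Lambda(f))\le2\log_2n$, contrary to \eqref{large}.

Therefore $n<j+2k$, and so $n\le2(a_\varepsilon+m)$ for some $\varepsilon\in\{0,1\}$. At most $a_\varepsilon+m+1$ integers in $[0,n]$ have parity $\varepsilon$. Hence $\mu-\Lambda^\varepsilon$ is supported on at most $s+m+2$ points. It annihilates all polynomials of degree up to $t-1\ge s+m+1$, so it is zero. Since $0$ is a node, $\mu=\Lambda^0$, which was excluded.
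\end{proof}

Every $q\ge3$ has a prime divisor as in (a). Applying the theorem to $\mu'_C$ and $\mu_C$ we obtain the following.

\begin{corollary}\label{cor-length}
Let $q\ge2$ and let $C\subset H(n,q)$ be a code. Then $d\le s'+1+6\log_2n$ unless $C$ is an antipodal pair, and $t\le s+6\log_2n$ unless $C$ is a parity code.
\end{corollary}

\section{Quadratures with divisible nodes}

The proof above loses its strength when $n$ is $p$-adically very close to a small integer. We now show that this loss can be avoided if the nodes are divisible by $p$, or by $4$ in the binary case.

\subsection{A $p$-adic lemma}

Let $\zeta$ be a primitive $p$-th root of unity and let $\mathcal O$ be the ring of integers of $\mathbb Q_p(\zeta)$. For a finitely supported function $\lambda:\Z\to\mathbb Q_p(\zeta)$ define
\[
\|\lambda\|_p=\max\{|\lambda(g)|_p:\ g\in\mathcal O[z]\}.
\]
It is enough to test one monic polynomial of each degree. Suppose that $\lambda$ is supported on at most $k$ points, and let $\Phi$ be the monic polynomial with these zeros. We need four properties.

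\smallskip
(N1) The maximum is attained in degree less than $k$.

(N2) If $U\in\Z[z]$ takes values prime to $p$ on the support, then $\|U\lambda\|_p=\|\lambda\|_p$.

(N3) If $\lambda$ and $\tilde\lambda$ are supported in two different residue classes modulo $p$, then $\|\lambda+\tilde\lambda\|_p\ge\|\lambda\|_p$.

(N4) If the support lies in $a+p\Z$, then $|\lambda((z-a)^i)|_p\le p^{-(i-k+1)}\|\lambda\|_p$ for $i\ge k$.
\smallskip

Property (N1) follows by division by $\Phi$. In (N2) the resultant of $U$ and $\Phi$ is a unit, so $U$ is invertible in $\mathcal O[z]/(\Phi)$. For (N3), multiply $\lambda+\tilde\lambda$ by the monic polynomial whose zeros are the support of $\tilde\lambda$ and apply (N2). For (N4), the substitution $z=a+py$ shows that in the remainder of $(z-a)^i$ modulo $\Phi$ the coefficient of $(z-a)^j$ is divisible by $p^{i-j}$.

\begin{lemma}\label{padic}
Let $\alpha,\eta$ and $m\ge1$ be integers with $v_p(\eta-1)>1/(p-1)$. Let $\lambda\ne0$ be supported on at most $s$ points of $a+p\Z$, where $p\nmid a$. Suppose that
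\begin{equation}\label{hyp}
\big|\lambda\big(zg(z-1)+\eta(\alpha-z)g(z)\big)\big|_p\le p^{-m}\|\lambda\|_p
\end{equation}
for all $g\in\Z[z]$ of degree at most $s+m+p-3$. Then $m\le(p-1)(3+\log_ps)$.
\end{lemma}

\begin{proof}
We identify a homogeneous Laurent polynomial in $X,Y$ with the function that assigns to $z$ the coefficient of its term containing $X^z$. If $F$ is homogeneous of degree $\beta$, then
\begin{equation}\label{partials}
(\partial_XF)(g)=F\big(zg(z-1)\big),\qquad(\partial_YF)(g)=F\big((\beta-z)g(z)\big).
\end{equation}
In particular, neither derivative increases the norm. Put
\[
W_0=\sum_z\lambda(z)X^zY^{\alpha-z},\qquad W_{k+1}=(\partial_X+\zeta^k\eta\,\partial_Y)W_k\quad(0\le k<p),
\]
and $\delta=p^{-m}\|\lambda\|_p$. The left side of \eqref{hyp} is $|W_1(g)|_p$. By \eqref{partials} it follows that, for $1\le k\le p$,
\begin{equation}\label{low}
|W_k(g)|_p\le\delta\qquad\text{if } g\in\mathcal O[z],\ \ \deg g\le s+m+p-2-k .
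\end{equation}

We first bound $W_p$. The $p$ operators commute and
\[
W_p=\partial_X^pW_0-(-\eta)^p\,\partial_Y^pW_0 .
\]
Each of the two terms has norm at most $\|\lambda\|_p$ and is supported on at most $s$ points of $a+p\Z$. By (N4), $|W_p((z-a)^i)|_p\le\delta$ for $i\ge s+m-1$. For smaller $i$ this is \eqref{low}. Hence $\|W_p\|_p\le\delta$.

Next we pass from $W_{k+1}$ back to $W_k$ for $1\le k\le p-1$. Put $\theta=\zeta^k\eta$. The assumption on $\eta$ gives $v_p(1-\theta)=1/(p-1)$. By \eqref{partials}, the moments $M_i=W_k((z)_i)$ satisfy
\[
(1-\theta)M_{i+1}+\theta(\alpha-k-i)M_i=W_{k+1}((z)_i).
\]
Solving this recurrence, we write $M_i$ as a linear combination of $M_0$ and the numbers $W_{k+1}((z)_j)$, $j<i$. Up to a unit, each coefficient is a product of $h\le i$ consecutive integers divided by $(1-\theta)^h$ or $(1-\theta)^{h+1}$. Since $W_k$ is supported on at most $ps$ points, (N1) allows us to take $i<ps$. The valuation of such a coefficient is then at least
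\[
v_p(h!)-\frac{h+1}{p-1}=-\frac{\sigma_p(h)+1}{p-1}\ge-(3+\log_ps).
\]
Also $|M_0|_p\le\delta$ by \eqref{low}. Therefore $\|W_k\|_p\le p^3s\max\{\delta,\|W_{k+1}\|_p\}$, and by induction
\[
\|W_1\|_p\le(p^3s)^{p-1}\delta .
\]

Finally, $\partial_XW_0$ is supported in $a-1+p\Z$ and $\partial_YW_0$ in $a+p\Z$. By (N3) and (N2),
\[
\|W_1\|_p\ge\|\partial_XW_0\|_p=\|z\lambda\|_p=\|\lambda\|_p .
\]
Thus $p^m\le(p^3s)^{p-1}$.
\end{proof}

\subsection{A bound that does not depend on the length}

\begin{theorem}\label{divisible}
Let $\mu$ be an $(s,t)$-quadrature.

{\rm (a)} If $p$ is a prime with $p^{v_p(q)}\ge3$ and all nodes are divisible by $p$, then $t\le s+(p-1)(4+\log_ps)$.

{\rm (b)} If $q=2$ and all nodes are divisible by $4$, then $t\le s+9+2\log_2s$.
\end{theorem}

\begin{proof}
(a) We may assume that $m=t-s-p+1$ is positive. The function $\lambda(z)=(z+1)\mu(z+1)$ is supported on $s$ points of $-1+p\Z$. By \eqref{shift}, it is proportional to $\Lambda_{n-1}$ on polynomials of degree at most $t-1$. Again by \eqref{shift},
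\[
\lambda\big(zg(z-1)-(q-1)(n-1-z)g(z)\big)=0
\]
whenever $\deg g\le t-2=s+m+p-3$. Now apply Lemma \ref{padic} with $\alpha=n-1$ and $\eta=1-q$.

(b) We may assume that $m=\lfloor(t-s-2)/2\rfloor$ is positive. The function
\[
\lambda_0(z)=(2z+2)(2z+1)\mu(2z+2)
\]
is supported on $s$ odd integers. By \eqref{shift}, $\lambda_0(h(2z))=\frac14n(n-1)\Lambda_{n-2}(h)$ when $\deg h\le t-2$, and $\Lambda_{n-2}$ annihilates every polynomial of the form $(x)_2h(x-2)-(n-2-x)_2h(x)$. Define integers $\alpha,\beta\ge0$ by $\{n-2,n-3\}=\{2\alpha,2\beta+1\}$. Then the functional
\[
R(G)=\lambda_0\big(z(2z-1)G(z-1)+(\alpha-z)(2z-2\beta-1)G(z)\big)
\]
vanishes for $\deg G\le t-4$. Moreover, $|R(G)|_2\le\|\lambda_0\|_2$ for all $G\in\Z[z]$.

To remove the odd factors, put $V(z)=\prod_{i=0}^{\beta-1}(2z-2i-1)$ and
\[
U(z)=(2z-1)V(z-1)=(2z-2\beta-1)V(z),\qquad\lambda=U\lambda_0 .
\]
Then $\|\lambda\|_2=\|\lambda_0\|_2$ by (N2), and
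\[
\lambda\big(zg(z-1)+(\alpha-z)g(z)\big)=R(Vg).
\]
Since $V\in\Z[2z]$, it is congruent modulo $2^m$ to an integral polynomial $V_0$ of degree less than $m$. If $g\in\Z[z]$ and $\deg g\le s+m-1$, then $\deg(V_0g)\le t-4$, and so $|R(Vg)|_2\le2^{-m}\|\lambda\|_2$. Lemma \ref{padic} with $p=2$ and $\eta=1$ gives $m\le3+\log_2s$. It remains to note that $t-s\le2m+3$.
\end{proof}

\section{Divisibility of the dual distances of long codes}

So far only the quadrature property has been used. The next theorem uses the code itself, and it is here that $q$ has to be a prime power.

\begin{theorem}\label{long}
There is an absolute constant $c_0$ with the following property. Let $q$ and $\Delta$ be powers of a prime $p$, and let $C\subset H(n,q)$ be a code with $d>s'\ge100$. If $n\ge s'(q\Delta)^{c_0}$, then all dual distances of $C$ are divisible by $\Delta$.
\end{theorem}

We will see that every residue class modulo $\Delta$ which contains a node must contain about $40\%$ of the nodes, close to the mean of $\Lambda$. Two such classes turn out to contradict the sphere packing bound.

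\subsection{Notation and two estimates}

Throughout this section we work under the hypotheses of Theorem \ref{long} with $c_0\ge2$, and we write $\mu=\mu'_C$ and $s=s'$. All norms are now real. Put
\[
L=\frac ns,\qquad D=(q\Delta)^s,\qquad e=\Big\lfloor\frac s2\Big\rfloor,\qquad
\ell=\Big\lceil\frac s{10}\Big\rceil,\qquad\xi(x)=\frac{K_1(x)}{\sqrt{s(q-1)n}} .
\]
The notation $A\lesssim B$ means that $A\le D^{\kappa}B$ with an absolute constant $\kappa$ that does not depend on $c_0$. Factors $2^{O(s)}$ are absorbed by it. We will twice arrive at a relation $L^{\varepsilon s}\lesssim1$ with an absolute $\varepsilon>0$, and $c_0$ is chosen so large that both are false. From $(n/i)^i\le\binom ni\le n^i/i!$ and $s^i/i!\le\exp(s)$ we get
\begin{equation}\label{ri}
L^i\le r_i\lesssim L^i\qquad(0\le i\le s).
\end{equation}

For a real polynomial $g$, let $\|g\|=\Lambda(g^2)^{1/2}$. Let $[g]$ be the sum of the absolute values of the coefficients of $g$ as a polynomial in $\xi$.

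\begin{lemma}\label{norms}
If $\deg g\le s$, then $\|g\|\lesssim[g]\lesssim\|g\|$. If $\deg g+\deg h\le s$, then $\|gh\|\lesssim\|g\|\,\|h\|\lesssim\|gh\|$.
\end{lemma}

\begin{proof}
By \eqref{rec}, the orthonormal polynomials $h_i=K_i/\sqrt{r_i}$ satisfy
\[
\xi h_i=a_{i+1}h_{i+1}+b_ih_i+a_ih_{i-1},\qquad
a_i^2=\frac{i(n-i+1)}{sn},\quad b_i=\frac{i(q-2)}{\sqrt{s(q-1)n}} .
\]
Since $n\ge2qs$, we have $i/(2s)\le a_i^2\le1$ and $0\le b_i\le1$ for $i\le s$. It follows that $\|\xi^i\|\le3^i$, which gives $\|g\|\lesssim[g]$. Induction also gives $[a_1\cdots a_ih_i]\le3^i$, and $(a_1\cdots a_i)^2\ge i!/(2s)^i\ge\exp(-2s)$. Hence $[h_i]\lesssim1$ and $[g]\lesssim\|g\|$. The second claim follows from the first and Mahler's inequality \cite{Mah}
\[
2^{-\deg(gh)}[g][h]\le[gh]\le[g][h].\qedhere
\]
\end{proof}

\begin{lemma}\label{sparse}
Let $B$ be the set of nodes in one residue class modulo $\Delta$. Suppose that $B\neq\emptyset$, and let $\nu$ be $\mu$ conditioned on $B$. Then $\mu(B)\ge1/D$ and
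\[
|\nu(K_i)|\le D\quad(0\le i\le e),\qquad|\nu(K_i)|\le D\,r_{i-e}\quad(e\le i\le n).
\]
\end{lemma}

\begin{proof}
Let $\varphi=\sum_{j\in B}E_j1_C$. We claim that $D\varphi$ takes integer values. The entries of the $E_j$ show that the values lie in $\Z[1/p]$, so only their $p$-adic valuations are in question.

Let $g$ be the polynomial of degree at most $s$ which equals $1$ on $B$ and $0$ on the other nodes. Its divided differences of order $k$ at the nodes have valuation at least $-k\,v_p(\Delta)$. Indeed, for $k\ge1$ such a difference vanishes if all its points are congruent modulo $\Delta$. Otherwise we use the recursive formula, dividing by the difference of two incongruent points. By Newton's interpolation formula, $\Delta^sg$ has $p$-integral coefficients. Now
\[
\varphi=g(M)1_C,\qquad\text{where}\quad M=\sum_jjE_j=\frac{(q-1)nI-A_1}{q},
\]
and the claim follows.

Expanding $g=\sum_{i\le s}g_iK_i$, we have $g(M)=\sum_{i\le s}g_iA_i$. Since $d>s$, at a codeword $u$ we find $\varphi(u)=g_0=\Lambda(g)=\mu(B)$. Hence $\mu(B)\ge1/D$.

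Every nonzero value of $\varphi$ has absolute value at least $1/D$, so
\[
\sum_y|\varphi(y)|\le D\sum_y\varphi(y)^2=D\,\mu(B)\,|C| .
\]
As $\mu(B)\,|C|\,\nu(K_i)=\langle\varphi,A_i1_C\rangle$, we obtain $|\nu(K_i)|\le D\max_y(A_i1_C)(y)$. Here $(A_i1_C)(y)$ counts the codewords at distance $i$ from $y$. The balls of radius $e$ around the codewords are disjoint, so the count is at most $1$ for $i\le e$. For $i\ge e$, the ball around each counted codeword meets the sphere of radius $i-e$ around $y$, so the count is at most $r_{i-e}$.
\end{proof}

\subsection{Counting the central nodes}

Call a node $x$ {\em central} if $|\xi(x)|\le L^{1/10}$. The node $0$ is not central. Since $2\sqrt{q-1}\le q$, the central nodes lie in an interval of length $sL^{3/5}$.

\begin{lemma}\label{central}
If $c_0$ is large enough, then every residue class modulo $\Delta$ which contains a node contains more than $e-\ell$ central nodes.
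\end{lemma}

\begin{proof}
With $B$ and $\nu$ as in Lemma \ref{sparse}, put
\[
\psi_0=\sum_{i=0}^{\ell}\frac{\nu(K_i)}{r_i}K_i,\qquad
\psi_1=\sum_{i=\ell+1}^{2e-\ell}\frac{\nu(K_i)}{r_i}K_i .
\]
Then $\nu(G)=\Lambda((\psi_0+\psi_1)G)$ whenever $\deg G\le2e-\ell$, and $\|\psi_0\|\ge\nu(K_0)=1$. By Lemma \ref{sparse} and \eqref{ri}, we have $\nu(K_i)^2/r_i\lesssim L^{-i}$ for $i\le e$ and $\nu(K_i)^2/r_i\lesssim L^{i-2e}$ for $e\le i\le s$. Hence
\begin{equation}\label{tail}
\|\psi_1\|\lesssim L^{-\ell/2}.
\end{equation}

Let $P$ be the monic polynomial whose zeros are the central nodes in $B$, and suppose that $\deg P\le e-\ell$. The polynomial $G=\psi_0P^2$ has degree at most $2e-\ell$ and vanishes at the central nodes of $B$. At the other nodes, $|G|\le[G]\,\xi^{2e}L^{-\ell/10}$. Furthermore,
\[
\nu(\xi^{2e})\le D\,\mu(\xi^{2e})=D\,\|\xi^e\|^2\lesssim1 .
\]
By Lemma \ref{norms}, $|\nu(G)|\lesssim L^{-\ell/10}\|G\|$. Together with \eqref{tail} and the Cauchy--Schwarz inequality this gives
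\[
\|\psi_0P\|^2=\Lambda(\psi_0G)=\nu(G)-\Lambda(\psi_1G)\lesssim L^{-\ell/10}\|G\| .
\]
On the other hand, Lemma \ref{norms} shows that
\[
\|G\|\lesssim\|\psi_0P\|\,\|P\|\le\|\psi_0P\|\,\|\psi_0\|\,\|P\|\lesssim\|\psi_0P\|^2 .
\]
Since $\|\psi_0P\|>0$, we get $L^{s/100}\lesssim1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{long}]
Let $d_1,\dots,d_s$ be the dual distances, $\pi_j=p^{v_p(d_j)}$ and $F(x)=\prod_{j=1}^s(x-d_j)$. By \eqref{shift}, $q^s\Lambda(F)$ is an integer. Since $d>s$, we have $\Lambda(F)=\mu(0)F(0)$. The denominator of $\mu(0)=|C|/q^n$ is a power of $p$, so $q^s\mu(0)\prod_j\pi_j$ is a positive integer. The sphere packing bound gives $\mu(0)\le1/r_e$. Thus
\begin{equation}\label{ward}
L^e\le r_e\le q^s\prod_{j=1}^s\pi_j .
\end{equation}

Suppose that some node is not divisible by $\Delta$. Put $k=e-\ell+1\ge0.4s-0.4$. We apply Lemma \ref{central} to the class of this node and to the class of $0$, and split $d_1,\dots,d_s$ into three groups.

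The first group consists of $k$ nodes not divisible by $\Delta$. Its contribution to the product in \eqref{ward} is at most $\Delta^k\lesssim1$.

The second group consists of $k$ central nodes divisible by $\Delta$. Order them by decreasing $\pi_j$. The first has $\pi_j\le n$. For the $(i+1)$-st, there are $i+1$ multiples of $\pi_j$ in an interval of length $sL^{3/5}$, whence $\pi_j\le sL^{3/5}/i$. The contribution is at most
\[
\frac{n\,(sL^{3/5})^{k-1}}{(k-1)!}\lesssim L^{1+3k/5}.
\]

The third group consists of the remaining $s-2k$ nodes. In the same ordering, the $i$-th of them has $\pi_j\le n/i$. The contribution is at most $n^{s-2k}/(s-2k)!\lesssim L^{s-2k}$.

Now \eqref{ward} becomes $L^e\lesssim L^{1+s-1.4k}$. For $s\ge100$ we have
\[
e-1-s+1.4k\ge0.06s-2.06\ge0.03s .
\]
Hence $L^{0.03s}\lesssim1$, which is false for large $c_0$.
\end{proof}

\section{The main inequality and codes attaining linear programming bounds}

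\begin{theorem}\label{main}
There is an absolute constant $c$ such that the following holds. If $q$ is a power of a prime $p$ and $C\subset H(n,q)$ is a code which is not an antipodal pair, then
\[
d\le s'+4p\log_2(2s')+c .
\]
\end{theorem}

\begin{proof}
By \eqref{del} we may assume that $d>s'\ge100$. Recall that $\mu'_C$ is an $(s',d-1)$-quadrature, different from $\Lambda^0$ when $q=2$. Put $\Delta=4$ if $q=2$ and $\Delta=p$ otherwise, so that $q\Delta\le q^3$.

If $n<s'q^{3c_0}$, then Theorem \ref{length} gives
\[
d-1-s'\le6\log_qn\le6\log_2s'+18c_0 .
\]
Otherwise all nodes of $\mu'_C$ are divisible by $\Delta$, by Theorem \ref{long}. Then Theorem \ref{divisible} bounds $d-1-s'$ by $(p-1)(4+\log_ps')$ for $q\ge3$ and by $9+2\log_2s'$ for $q=2$. Each of the three bounds implies the claim.
\end{proof}

The covering radius $\rho$ of a completely regular code equals $s'$ (see \cite{BRZ}). Under the hypotheses of Theorem \ref{main} such a code therefore has $d\le\rho+4p\log_2(2\rho)+c$, whereas sphere packing gives $d\le2\rho+1$. The theorem also limits Delsarte's version \cite{Del2} of the Assmus--Mattson theorem \cite{AM}, which produces $q$-ary designs of strength $d-s'$ from a code.

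\begin{corollary}\label{additive}
Let $G$ be an abelian group of order $q\ge2$ and let $p$ be the largest prime divisor of $q$. Every additive code $C\subset G^n$ other than the binary even weight code satisfies
\[
t\le s+4p\log_2(2s)+c .
\]
\end{corollary}

\begin{proof}
We may assume that $t>s$. The Sylow $p$-subgroup $C_p$ of $C$ is a subcode of $C$, and it is also the image of $C$ under the coordinatewise projection onto $G_p^n$. So, over the alphabet $G_p$, it has at most $s$ distances and strength at least $t$. In particular, $C_p\ne G_p^n$. Its dual code has minimum distance at least $t+1$ and external distance at most $s$. If this dual is an antipodal pair, then $|G_p|=2$, so $q=2$ and $C$ is the even weight code. Otherwise Theorem \ref{main} applies.
\end{proof}

We can now say which polynomials may give an exact linear programming bound.

\begin{corollary}\label{lp}
Let $f=\sum_{i=0}^mf_iK_i$, where $1\le m\le n$ and all $f_i$ are positive, and let $f(x)\le0$ for $x=d,\dots,n$. Suppose that a code $C\subset H(n,q)$ of minimum distance at least $d$, which is not a parity code, attains the bound $|C|\le f(0)/f_0$. Then $f$ has at least $m-6\log_2n$ distinct zeros in $\{d,\dots,n\}$. If $C$ is additive and $p$ is the largest prime divisor of $q$, then there are at least $m-4p\log_2(2m)-c$ such zeros.
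\end{corollary}

\begin{proof}
We have $f(0)/|C|\ge\mu_C(f)=\sum_if_i\,\mu_C(K_i)\ge f_0$. Equality on the left shows that the $s$ distances of $C$ are zeros of $f$, so $s\le m$. Equality on the right shows that $t\ge m$. Now use Corollaries \ref{cor-length} and \ref{additive}.
\end{proof}

A Levenshtein polynomial of degree $m$ has at most $m/2+1$ distinct zeros. So the splitting of double zeros introduced in \cite{BDS} cannot be avoided. If a modification of degree $m$ with positive coefficients is attained by an additive code over a fixed group, other than the even weight code, then all but $O(\log(2m))$ of its zeros are simple and integral.

The table below lists some values of $d-s'$. Its first two rows show that the coefficient of $s'$ in Theorem \ref{main} cannot be lowered for any $q$. Their dual codes show the same for Corollary \ref{additive}. Apart from antipodal pairs we know no code with $d-s'>4$, and it remains open whether the logarithmic term is needed.

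\begin{center}
{\bf Table 1.} Minimum distance and external distance of some codes.

\smallskip

\begin{tabular}{|l|c|c|c|c|}
\hline
Code & $q$ & $d$ & $s'$ & $d-s'$\\ \hline
Repetition & $\ge3$ & $n$ & $n-1$ & $1$\\ \hline
$\{0\cdots00,\,1\cdots10\}$, $n$ even & $2$ & $n-1$ & $n-1$ & $0$\\ \hline
Hamming & prime power & $3$ & $1$ & $2$\\ \hline
Extended Preparata & $2$ & $6$ & $4$ & $2$\\ \hline
Extended ternary Golay & $3$ & $6$ & $3$ & $3$\\ \hline
Extended binary Golay & $2$ & $8$ & $4$ & $4$\\ \hline
\end{tabular}
\end{center}

\end{document}
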